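# Near-tight trade-offs between memory and competitiveness in on-line set-covering

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study on-line set-covering for algorithms that keep only $s$ bits between arrivals and write their cover on a write-only output. A system of $m$ subsets of a universe of size $N$ is known in advance, and $n$ elements arrive one by one. For systems with quasi-polynomially many sets and $s\ge\log N$, we determine the best worst-case competitive ratio, up to factors polylogarithmic in $N$, in three models. If the algorithm is told whether the arriving element is already covered, the ratio is $1+n/s$, even when elements arrive in random order. If it also receives the greedy hint of Ausiello, Giannakos and Paschos, the ratio is $1+\sqrt{n/s}$. If it is told nothing and must name a set for every element, the ratio is $1+\sqrt{N/s}$. Thus a polylogarithmic ratio requires nearly linear memory, and the greedy algorithm is nearly optimal among algorithms with polylogarithmic memory. The upper bounds are deterministic. The lower bounds are unconditional, allow randomization, and use explicit systems with $N^{O(\log N)}$ sets. With polynomially many sets they lose a factor $N^{\varepsilon}$. Their main ingredient is a pseudorandomness theorem: over any alphabet, sparse restrictions with logarithmic independence fool read-once branching programs of width $2^s$.

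# 1 Introduction

Given a ground set $C$ of $n$ elements and a family of sets covering it, the set-covering problem asks for a smallest subfamily that still covers $C$. We write $k^*$ for the size of such a subfamily. The off-line greedy algorithm comes within a factor $1+\ln n$ of $k^*$ [15, 19]. Under standard assumptions, no polynomial algorithm does substantially better [9].

In the on-line problem, the elements of $C$ arrive one at a time. Each must be covered on arrival, and no set may be withdrawn. An algorithm is measured by its competitive ratio [21], the worst-case ratio between the size of its cover and $k^*$. Two algorithms mark the extremes.

- Alon, Awerbuch, Azar, Buchbinder and Naor [2] assume that $C$ lies in a known universe of size $N$, equipped with $m$ known sets. They achieve ratio $O(\log m\log N)$ by maintaining a weight for every set.
- Ausiello, Giannakos and Paschos [5] assume that each element comes with a *hint*: the name of a set that contains it and covers the most uncovered elements. Their algorithm LGREEDY takes that set whenever the element is uncovered. Its ratio is $\sqrt n$, but it needs only $O(\log m)$ space, which they put forward as its advantage over [2].

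Is the gap between these ratios the price of saving memory? The lower bound $\sqrt{n/2}$ of [5] does not say. It holds regardless of memory, and it uses $2^{\Theta(\sqrt n\log n)}$ sets, so many that the guarantee of [2] gives no improvement. The only earlier memory lower bound that we know for a known set-system is due to Doron-Arad and Naor [7]. They show that $\mathrm{poly}(m)$ bits force ratio $\Omega(m/\log m)$. Their universe has $2^m-1$ elements, so this ratio is below $\log N$. These results leave open whether polylogarithmic memory suffices for a polylogarithmic ratio.

We show that it does not, and we determine the trade-off. Let $\alpha=O(\log m\log N)$ be the ratio of [2], and put $\mu=\alpha\lceil\log(N+1)\rceil$. For algorithms with $s$ bits of memory and a write-only output, we prove the following bounds.

| Model | Information given with an element | Deterministic upper bound | Randomized lower bound |
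|---|---|---|---|
| hinted | whether it is covered, and the hint | $\alpha+2\sqrt{\mu n/s}$ | $\Omega(\sqrt{n/s}/\log n)$ |
| plain | whether it is covered | $\alpha+2\mu n/s$ | $\Omega(n/(s\log n))$ |
| blind | none; a set must be named for each element | $\alpha+2\sqrt{\mu N/s}$ | $\Omega(\sqrt{N/s}/\log N)$ |

The first two lower bounds hold for $s\ge\log n$, on systems with $N=n^{O(1)}$ and $m=n^{O(\log n)}$. The third holds for $s\ge\log N$, with $m=N^{O(\log N)}$. On these systems $\alpha$ and $\mu$ are polylogarithmic, so each row is tight up to polylogarithmic factors. For every fixed $\varepsilon>0$, the lower bounds also hold with polynomial $m$, at the loss of a factor $n^\varepsilon$ (in the last row, $N^\varepsilon$).

# 2 Preliminaries

As in [2], a set-system $(\mathcal S,U)$ is known in advance, with $|\mathcal S|=m$, $|U|=N$ and $\bigcup_{S\in\mathcal S}S=U$. We call it the *catalogue*. An unknown ground set $C\subseteq U$ arrives in some order $\sigma_1,\dots,\sigma_n$, and $k^*$ is the least number of sets of $\mathcal S$ covering $C$. Logarithms are binary unless written $\ln$.

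A deterministic algorithm *with $s$ bits* has $2^s$ states. At step $i$ it receives $\sigma_i$ and some side information, writes sets on its output, and moves to a new state. These actions may depend arbitrarily on the catalogue, on $n$ and $i$, on the current state and on the data just received. Computation within a step is unrestricted, as in [7]. The output cannot be read back; an algorithm that wants to consult its cover must store it. The cover is the family of distinct sets written so far, and it must cover $\sigma_i$ at the end of step $i$.

A randomized algorithm is a distribution over deterministic ones, so its random bits are free and may be reread. It has ratio $\rho$ if its cover has expected size at most $\rho k^*$ on every sequence fixed in advance.

We consider three models.

- In the *plain* model, the algorithm is told whether $\sigma_i$ is already covered.
- In the *hinted* model, it is also given, for an uncovered $\sigma_i$, a set containing $\sigma_i$ with the largest number of uncovered elements of $C$. This is the model of [5] with a catalogue added. The catalogue can only help the algorithm.
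- In the *blind* model, there is no side information. At each step the algorithm writes exactly one set, which must contain $\sigma_i$. Here we let elements repeat. A fixed map from elements to sets is a blind algorithm. Such maps are the universal set covers of Jia, Lin, Noubir, Rajaraman and Sundaram [14], whose best ratio is $\Theta(\sqrt N)$.

Section 3 proves the upper bounds, which combine the methods of [2, 5, 14] in a simple way. With $s$ bits one can imitate [2] as long as $k^*$ is somewhat smaller than $s$. Beyond that point, the memory merely certifies that $k^*$ is large.

Section 4 shows that memory can do essentially nothing more. We construct a random sequence that is covered by $O(s\log n)$ sets, each with a description of $O(\log^2n)$ bits. Nevertheless, no algorithm with $s$ bits can tell it from a sequence of independent uniform elements. This gives the lower bound for the hinted model. Section 5 treats the other two models. Section 6 shows that an algorithm allowed to wait until the end cannot even estimate $k^*$ much better.

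Our construction follows the iterated restrictions of Ajtai and Wigderson [1] and the method of bounded independence plus noise of Haramaty, Lee and Viola [13]. The closest result is that of Forbes and Kelley [10], whose decomposition of branching programs we use. For programs of length $T$ and width $w$, and $2t$-wise independent restrictions of density $p$, their argument gives an error of order $Tw\,p^{t/2}$. With $w=2^s$, this would require a catalogue of size exponential in $s$. Proposition 1 replaces the factor $w$ by $O(\log w)^{t/2}$, independently of the alphabet, and is the new ingredient. Level inequalities were used for product tests by Lee [18]. To handle large alphabets we use the global hypercontractivity of Keevash, Lifshitz, Long and Minzer [16], with the sharper dependence on the exponent found by Keller, Lifshitz and Marcus [17].

Two other lines of work are related. In streaming set-covering [3, 4, 8], the sets arrive, and the difficulty is to remember the set-system. Here the set-system is available for free. Memory lower bounds for learning, initiated for parities by Raz [20], also concern recovering a hidden object from a stream. In particular, noise and mixtures are known to increase the memory required for certain learning tasks [6, 11]. We do not use these results.

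# 3 A greedy on-line algorithm with memory

We use the following result of [2]. For every catalogue there is a deterministic on-line algorithm B, with unrestricted memory, whose ratio is at most $\alpha=O(\log m\log N)$. We take $\alpha\ge1$. Let $\mathrm B(\Lambda)$ denote the cover that B builds on a sequence $\Lambda$.

Put $K=\lfloor s/\lceil\log(N+1)\rceil\rfloor$. Algorithm MGREEDY stores a list $\Lambda$ of at most $K$ elements, initially empty. It handles $\sigma_i$ as follows.

- *First phase, $|\Lambda|<K$.* If $\mathrm B(\Lambda)$ does not cover $\sigma_i$, append $\sigma_i$ to $\Lambda$. Then write a set of $\mathrm B(\Lambda)$ containing $\sigma_i$.
- *Second phase, $|\Lambda|=K$.*
  - In the hinted model, write the hinted set if $\sigma_i$ is uncovered.
  - In the plain model, write any set containing $\sigma_i$ if $\sigma_i$ is uncovered.
  - In the blind model, write the first set containing $\sigma_i$ in a fixed run of the off-line greedy algorithm on $U$.

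The family $\mathrm B(\Lambda)$ is recomputed when needed. Only $\Lambda$ is kept between steps, and it fits in $s$ bits.

**Theorem 1.** *For every catalogue and every $s\ge1$, the ratio of MGREEDY is at most $\alpha+2\sqrt{\mu n/s}$ in the hinted model, $\alpha+2\mu n/s$ in the plain model, and $\alpha+2\sqrt{\mu N/s}$ in the blind model.*

**Proof.** The list consists of elements of $C$, so $|\mathrm B(\Lambda)|\le\alpha k^*$ at all times. The family $\mathrm B(\Lambda)$ only grows, so the first phase contributes at most $\alpha k^*$ sets.

Each appended element adds at least one set to $\mathrm B(\Lambda)$. Hence $K\le\alpha k^*$ if the second phase is reached. In that case
$$k^*\ge \frac{s}{2\mu}.\tag{1}$$
(If $K=0$, this follows from $k^*\ge1$.) In the plain model the second phase contributes at most $n$ sets, and (1) gives the claim.

For the hinted model we repeat the count of [5]. Let $c_1,c_2,\dots$ be the elements that cause a set to be written in the second phase. Assign each to a set containing it in a fixed optimal cover, and suppose that the $j$-th optimal set receives $h_j$ of them. When the $\ell$-th of these arrives, that optimal set has at least $h_j-\ell+1$ uncovered elements of $C$. The hinted set therefore covers at least as many new elements. Summing gives $\sum_jh_j^2/2\le n$, and so $\sum_jh_j\le\sqrt{2nk^*}$. The claim follows from (1).

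In the blind model, choose for each set written in the second phase one element for which it was written. Order these elements as their sets are ordered in the greedy run on $U$. The same count, applied to that run, gives at most $\sqrt{2Nk^*}$ sets. ∎

# 4 A lower bound for all algorithms with bounded memory

For integers $n$, $s$ and $t\ge1$, put
$$\lambda=42\,s\,n^{10/t}.\tag{2}$$
The parameter $t$ controls the size of the catalogue. The choice $t=\lceil\log n\rceil$ gives $\lambda=O(s)$, and the choice $t=\lceil10/\varepsilon\rceil$ gives $\lambda=O(sn^\varepsilon)$. Throughout, $n$ exceeds a suitable absolute constant, and all implied constants are absolute.

**Theorem 2.** *Let $s\ge\log n$ and $t\ge1$. There is a catalogue with $N=O(n^6)$ and $m=n^{O(t)}$ on which every randomized algorithm with $s$ bits for the hinted model has ratio $\Omega(\sqrt{n/\lambda}/\log n)$ on ground sets of size $n$.*

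The proof occupies the rest of this section.

## 4.1 Sparse restrictions

Let $\Omega$ be an alphabet of size $q$, with the uniform measure. A *program* of length $T$ and width $w$ reads $x_1,\dots,x_T\in\Omega$ in this order. After step $j$ it is in one of at most $w$ states, determined by $j$, its previous state and $x_j$. Its last state determines its output $F(x)\in\{0,1\}$. Fixing some coordinates leaves a program of width at most $w$ on the others.

A *$(p,2t)$-restriction* is a random word $z$ over $\Omega\cup\{*\}$ with two properties:

- each coordinate equals $*$ with probability $1-p$ and is otherwise uniform in $\Omega$;
- any $2t$ or fewer coordinates are independent.

Let $u$ be a uniform word over $\Omega$, independent of $z$. We write $z\circ u$ for the word obtained by replacing each star of $z$ by the corresponding letter of $u$.

**Proposition 1.** *Let $r\ge2$ and $6pr\le1$. For every program $F$ of length $T$ and width at most $2^r$, and every $(p,2t)$-restriction $z$,*
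$$\bigl|\mathbb EF(z\circ u)-\mathbb EF(u)\bigr|\le 2T\,(6pr)^{t/2}.$$

We need some notation and two lemmas. Fix a real orthonormal basis $\chi_0=1,\chi_1,\dots,\chi_{q-1}$ of the functions on $\Omega$. For $\beta\in\{0,\dots,q-1\}^j$, put $\chi_\beta(x)=\prod_i\chi_{\beta_i}(x_i)$. Let $\operatorname{supp}\beta=\{i:\beta_i\ne0\}$ and $|\beta|=|\operatorname{supp}\beta|$. Every function $\psi$ on $\Omega^j$ has an expansion $\sum_\beta\hat\psi(\beta)\chi_\beta$. For $B\subseteq[j]=\{1,\dots,j\}$ and uniform $x\in\Omega^j$, define
$$\Delta_B\psi=\sum_{\operatorname{supp}\beta\supseteq B}\hat\psi(\beta)\chi_\beta,\qquad V_B(x_B)=\mathbb E\bigl[\|\Delta_B\psi(x)\|^2\bigm|x_B\bigr].$$
Here $\psi$ may take values in any Euclidean space, with norm $\|\cdot\|$.

The first lemma is a form of global hypercontractivity [16, 17]. We include a short proof of the version that we need.

**Lemma 1.** *Let $r\ge2$, $\theta=(3r)^{-1/2}$ and $\Gamma\psi=\sum_\beta\theta^{|\beta|}\hat\psi(\beta)\chi_\beta$. Then*
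$$\mathbb E\|\Gamma\psi\|^r\le\sum_{B\subseteq[j]}(r/3)^{r|B|/2}\;\mathbb E\,V_B^{r/2}.$$

**Proof.** The Hessian of $a\mapsto\|a\|^r$ has norm at most $r^2\|a\|^{r-2}$. By Taylor's formula,
$$\|a+y\|^r\le\|a\|^r+r\|a\|^{r-2}\langle a,y\rangle+\tfrac{r^2}{2}(\|a\|+\|y\|)^{r-2}\|y\|^2 .$$
According to whether or not $\|y\|\le\|a\|/(r-1)$, the quantity $(\|a\|+\|y\|)^{r-2}$ is at most $3\|a\|^{r-2}$ or at most $(r\|y\|)^{r-2}$. So, for a random vector $Y$ of mean zero,
$$\begin{aligned}\mathbb E\|a+\theta Y\|^r&\le\|a\|^r+\tfrac r2\|a\|^{r-2}\,\mathbb E\|Y\|^2+(r\theta)^r\,\mathbb E\|Y\|^r\\&\le\bigl(\mathbb E\|a+Y\|^2\bigr)^{r/2}+(r/3)^{r/2}\,\mathbb E\|Y\|^r.\end{aligned}\tag{3}$$
The last step uses $\mathbb E\|a+Y\|^2=\|a\|^2+\mathbb E\|Y\|^2$ and the convexity of $v\mapsto v^{r/2}$.

We now use induction on $j$, for all Euclidean spaces at once. The case $j=0$ is an equality. Write $x=(x',x_j)$, and let $\Gamma'$ be the operator $\Gamma$ acting on $x'$ only. For fixed $x'$, apply (3) with $a=\mathbb E_{x_j}\Gamma'\psi$ and $Y=\Gamma'\Delta_{\{j\}}\psi$. Since $a+Y=\Gamma'\psi$ and $a+\theta Y=\Gamma\psi$, we obtain
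$$\mathbb E\|\Gamma\psi\|^r\le\mathbb E_{x'}\bigl(\mathbb E_{x_j}\|\Gamma'\psi\|^2\bigr)^{r/2}+(r/3)^{r/2}\,\mathbb E\|\Gamma'\Delta_{\{j\}}\psi\|^r.$$

For the first term, apply the induction hypothesis to $x'\mapsto\psi(x',\cdot)$. This function takes values in the Euclidean space of functions of $x_j$, with the mean-square norm. We get the summands with $j\notin B$. For the second term, apply the hypothesis to $x'\mapsto\Delta_{\{j\}}\psi(x',x_j)$ for each $x_j$, and average. We get the summands with $j\in B$. ∎

Extend the basis to the symbol $*$ by setting $\chi_0(*)=1$ and $\chi_a(*)=0$ for $a\neq0$. Then $\chi_\beta(z)=\mathbb E_u\chi_\beta(z\circ u)$. Accordingly, for a function $h$ on $\Omega^j$ we write $h(z)=\mathbb E_uh(z\circ u)$. For $|\beta|,|\gamma|\le t$, the independence of $z$ gives
$$\mathbb E\,\chi_\beta(z)\chi_\gamma(z)=p^{|\beta|}\,\mathbf 1[\beta=\gamma].\tag{4}$$

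**Lemma 2.** *Let $r\ge2$ and $6pr\le1$, and let $z$ be a $(p,2t)$-restriction of length $j$. Let $f:\Omega^j\to\{0,1\}$, let $\mathcal A$ be a family of $t$-element subsets of $[j]$, and put $h=\sum_{\operatorname{supp}\beta\in\mathcal A}\hat f(\beta)\chi_\beta$. Then*
$$\mathbb E|h(z)|\le(6pr)^{t/2}\,(\mathbb Ef)^{1-1/r}.$$

**Proof.** Let $\tau(z)\in\{-1,1\}$ be the sign of $h(z)$. Define a real function on $\Omega^j$ by
$$\psi=\sum_{\operatorname{supp}\beta\in\mathcal A}\mathbb E_z[\tau(z)\chi_\beta(z)]\;\chi_\beta .$$
By Parseval's identity and Hölder's inequality,
$$\mathbb E|h(z)|=\mathbb E_x[f(x)\psi(x)]\le(\mathbb Ef)^{1-1/r}\,(\mathbb E|\psi|^r)^{1/r}.\tag{5}$$
It remains to bound the last factor.

We first claim that, for every $B$ of size $b\le t$ and every $x_B$, the function $\psi$ satisfies
$$V_B(x_B)\le(4p)^b\,p^t.\tag{6}$$
Fix $B$ and $x_B$, and put
$$\kappa(z)=\prod_{i\in B}\ \sum_{a\ne0}\chi_a(x_i)\chi_a(z_i).$$
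The $i$-th factor is $0$ if $z_i=*$, and is $q\mathbf 1[z_i=x_i]-1$ otherwise. Its absolute value has mean at most $2p$. Hence $\mathbb E|\kappa(z)|\le(2p)^b$.

As a function of the coordinates outside $B$, the function $\Delta_B\psi(x_B,\cdot)$ equals
$$W=\sum_\gamma d_\gamma\chi_\gamma,\qquad d_\gamma=\mathbb E_z[\tau(z)\kappa(z)\chi_\gamma(z)].$$
The sum is over the indices $\gamma$ supported outside $B$ with $B\cup\operatorname{supp}\gamma\in\mathcal A$. All of them have $|\gamma|=t-b$. Therefore
$$V_B(x_B)=\sum_\gamma d_\gamma^2=\mathbb E_z[\tau\kappa W]\le\bigl(\mathbb E_z|\kappa|\bigr)^{1/2}\bigl(\mathbb E_z[|\kappa|W^2]\bigr)^{1/2}.$$
Each product $|\kappa|\chi_\gamma\chi_{\gamma'}$ involves at most $b+2(t-b)\le2t$ coordinates of $z$, and $\kappa$ involves only those in $B$. Independence and (4) give
$$\mathbb E_z[|\kappa|W^2]=\mathbb E_z|\kappa|\cdot p^{t-b}\,V_B(x_B).$$
Thus $V_B(x_B)\le(2p)^{2b}p^{t-b}$, which is (6).

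Taking $B=\emptyset$ shows that $\mathbb E\psi^2\le p^t$. Every term of $\psi$ has support of size $t$. Consequently $\Gamma\psi=\theta^t\psi$, we have $V_B=0$ for $|B|>t$, and
$$\sum_{|B|=b}\mathbb EV_B=\binom tb\mathbb E\psi^2\le\binom tb p^t .$$
Lemma 1 and (6) now give
$$\begin{aligned}\theta^{rt}\,\mathbb E|\psi|^r&\le\sum_{b=0}^t\binom tb(r/3)^{rb/2}\bigl((4p)^bp^t\bigr)^{r/2-1}p^t\\&=p^{rt/2}\Bigl(1+\tfrac r3\bigl(\tfrac{4pr}3\bigr)^{r/2-1}\Bigr)^t\le p^{rt/2}e^{rt/3}.\end{aligned}$$
So $(\mathbb E|\psi|^r)^{1/r}\le(3e^{2/3}pr)^{t/2}\le(6pr)^{t/2}$, and (5) completes the proof. ∎

**Proof of Proposition 1.** Expand $F$ in the basis $\chi_\beta$. The constant term is $\mathbb EF(u)$. Terms with $0<|\beta|<t$ have mean zero at $z\circ u$. Following [10], group the remaining terms according to the $t$-th smallest element $j$ of their support.

For a state $v$ after step $j$, let $f_v(x_1,\dots,x_j)$ indicate that the program reaches $v$. Let $g_v(x_{j+1},\dots,x_T)$ be its output when started from $v$. Then $F=\sum_vf_vg_v$. The $j$-th group of terms is therefore $\sum_vh_vg_v$, where $h_v$ is the part of $f_v$ whose supports have size $t$ and contain $j$.

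Given $z$, the first $j$ letters of $z\circ u$ are independent of the others. Also $0\le g_v\le1$. By Lemma 2, the mean of the $j$-th group at $z\circ u$ has absolute value at most
$$\sum_v\mathbb E|h_v(z)|\le(6pr)^{t/2}\sum_v(\mathbb Ef_v)^{1-1/r}\le2\,(6pr)^{t/2}.$$
The last step is Hölder's inequality: there are at most $2^r$ states, and $\sum_v\mathbb Ef_v=1$. Summing over $j$ proves the proposition. ∎

## 4.2 An unpredictable sequence with a small cover

Let $s\ge\log n$, and let $\lambda$ be given by (2). Take an integer $T$ and a power of two $q$ such that
$$\lambda\ln n\le T\le n,\qquad T\le q\le2n^5.\tag{7}$$
Put
$$p=1/\lambda,\qquad L=\lceil6T/\lambda\rceil,\qquad k=\lceil2\lambda\ln n\rceil .$$
Note that $L\le7T/\lambda\le T$ and $L+1\le8T/\lambda$.

Fix distinct points $e_1,\dots,e_T$ of the field $\mathbb F_q$. For each polynomial $P$ over $\mathbb F_q$ of degree less than $2t$, let
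$$S_P=\{P(e_1),\dots,P(e_L)\}.$$
These sets form a family $\mathcal P$ of at most $q^{2t}$ sets. Each has size at most $L$, and together they cover $\mathbb F_q$.

Define a random sequence $\Sigma=(\sigma_1,\dots,\sigma_T)$ by the following independent choices.

1. Each position $j$ receives a label $i\ge1$ with probability $p(1-p)^{i-1}$. Let $J_i$ be the set of positions with label $i$.
2. For each $i$, choose a uniform bijection $\pi_i:J_i\to\{1,\dots,|J_i|\}$ and a uniform polynomial $P_i$ of degree less than $2t$.
3. For $j\in J_i$, put $\sigma_j=P_i(e_{\pi_i(j)})$.

**Proposition 2.** *Under (7), the sequence $\Sigma$ has the following properties.*

(i) *Its distribution is invariant under permutations of the positions, and any two entries are equal with probability $1/q$.*

(ii) *With probability at least $1-2/n$, its entries are covered by at most $k$ sets of $\mathcal P$.*

(iii) *For every program $F$ of width at most $2^{7s}$ and uniform $u\in\mathbb F_q^T$, we have $|\mathbb EF(\Sigma)-\mathbb EF(u)|\le2n^{-3}$.*

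**Proof.** The construction treats all positions alike. The values of $P_i$ at any $2t$ or fewer distinct points are independent and uniform. This gives (i).

For (ii), some label exceeds $k$ with probability at most $Te^{-pk}\le1/n$. For each $i$,
$$\Pr[|J_i|\ge L]\le\binom TLp^L\le(e/6)^L\le n^{-4},$$
because $L\ge6\ln n$. Moreover $k\le3n$. So, with probability at least $1-2/n$, all labels are at most $k$ and all classes have size at most $L$. In that case $S_{P_1},\dots,S_{P_k}$ cover the sequence.

For (iii), let $X^{(i)}$ agree with $\Sigma$ on $J_1\cup\dots\cup J_i$ and have fresh uniform entries elsewhere. Then $X^{(0)}$ is uniform, and $\Pr[X^{(i)}\ne\Sigma]\to0$ as $i\to\infty$.

To compare $X^{(i-1)}$ with $X^{(i)}$, condition on $J_1,\dots,J_{i-1}$ and on the entries in these positions. Let $R$ be the set of remaining positions. For $j\in R$, put $z_j=\sigma_j$ if $j\in J_i$, and $z_j=*$ otherwise. The positions of $R$ belong to $J_i$ independently with probability $p$. Given $J_i$ and $\pi_i$, the entries on $J_i$ are uniform and $2t$-wise independent. Hence $z$ is a $(p,2t)$-restriction.

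On $R$, the word $X^{(i-1)}$ is uniform, while $X^{(i)}$ is distributed as $z\circ u$. Apply Proposition 1 with $r=7s$, for which $6pr=n^{-10/t}$. The two conditional means of $F$ differ by at most $2|R|n^{-5}$. Since $\mathbb E|R|=T(1-p)^{i-1}$, summing over $i$ bounds the total difference by $2T\lambda n^{-5}\le2n^{-3}$. ∎

A *forecaster* with $s$ bits and capacity $g$ is a deterministic machine with $2^s$ states that reads $\Sigma$. At step $i$, using $i$, its state and $\sigma_i$, it chooses its next state and a set $G_i\subseteq\mathbb F_q$ of size at most $g$. A *hit* is a pair $i<j$ with $\sigma_j\in G_i$.

**Corollary 1.** *Under (7), the expected number of hits of such a forecaster is at most $T^2g/(2q)+1/n$.*

**Proof.** Fix $i<j$. A program can test whether $\sigma_j\in G_i$ as follows. It simulates the forecaster up to step $i-1$, keeps the resulting state together with $\sigma_i$ until step $j$, and then keeps the answer. Its width is at most $2^sq\le2^{7s}$.

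On a uniform sequence it accepts with probability at most $g/q$. By Proposition 2(iii), it accepts $\Sigma$ with probability at most $g/q+2n^{-3}$. Sum over the fewer than $T^2/2$ pairs. ∎

## 4.3 Proof of Theorem 2

Put $T=\lfloor\sqrt{n\lambda/8}\rfloor$, and let $q$ be the power of two with $n^5\le q<2n^5$. If $T<\lambda\ln n$, the claimed bound is $O(1)$ and there is nothing to prove. Otherwise $T^2\le n\lambda\le nT$, so (7) holds. Also
$$T(L+1)\le8T^2/\lambda\le n .$$

*The catalogue.* Give each $a\in\mathbb F_q$ a private block $R_a$ of $L$ new elements, and put $D_a=\{a\}\cup R_a$. Let $Z$ consist of $n-T(L+1)$ further elements. The universe is $Z\cup\bigcup_aD_a$. The sets are:

- all the sets $S_P$;
- all the sets $Y_P=\bigcup_{a\in S_P}R_a$;
- all the sets $D_a$;
- the set $Z$.

Thus $N=O(n^6)$ and $m=n^{O(t)}$. The *shadow* of a set $S$ is $\{a\in\mathbb F_q:S\cap D_a\ne\emptyset\}$. Every set of the catalogue has a shadow of size at most $L$.

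*The instance.* Let $\mathcal E$ be the event that the entries of $\Sigma$ are distinct and are covered by at most $k$ sets of $\mathcal P$. By Proposition 2, $\Pr[\mathcal E]\ge1-3/n$. On $\mathcal E$, take the ground set
$$C=Z\cup D_{\sigma_1}\cup\dots\cup D_{\sigma_T},$$
which has exactly $n$ elements. Present $\sigma_1,\dots,\sigma_T$ first, and then the other elements in a fixed order. The $k$ sets $S_P$ covering $\Sigma$, the corresponding sets $Y_P$, and $Z$ together cover $C$. Hence $k^*\le2k+1$.

*The algorithm as a forecaster.* Fix a deterministic algorithm A with $s$ bits. Extend its transition rule arbitrarily to inputs that cannot occur. Simulate A on $\Sigma$, always reporting that $\sigma_i$ is uncovered and that the hint is $D_{\sigma_i}$.

If A writes fewer than $T$ distinct sets at step $i$, let $G_i$ be the union of their shadows. Otherwise let $G_i=\emptyset$. This is a forecaster with $s$ bits and capacity $TL$. By Corollary 1, it has a hit with probability at most
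$$\frac{T^3L}{2q}+\frac1n\le\frac2n .$$

We claim that, if $\mathcal E$ holds and there is no hit, then the real run of A takes at least $T$ sets. Suppose that it takes fewer. We show by induction that the real and simulated runs agree during the first $T$ steps.

Assume that they agree before step $j$. At each earlier step $i$, fewer than $T$ sets were written, so $G_i$ contains all their shadows. There is no hit, so no set written so far meets $D_{\sigma_j}$. Therefore $\sigma_j$ is uncovered, and $D_{\sigma_j}$ has $L+1$ uncovered elements of $C$. Every other set containing $\sigma_j$ belongs to $\mathcal P$ and has at most $L$ elements. The hint must then be $D_{\sigma_j}$, and the two runs agree at step $j$.

Each of $\sigma_1,\dots,\sigma_T$ is thus uncovered on arrival and forces a new set. This contradiction proves the claim.

Write $\mathrm{cost}$ for the size of the final cover. We have shown that every deterministic algorithm satisfies
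$$\mathbb E[\mathrm{cost}\cdot\mathbf 1_{\mathcal E}]\ge(1-5/n)T\ge T/2.\tag{8}$$
By averaging, (8) also holds for randomized algorithms. If the ratio is $\rho$, the left side is at most $\rho(2k+1)$. Hence
$$\rho\ge \frac{T}{4k+2}=\Omega\!\left(\frac{\sqrt{n/\lambda}}{\log n}\right).\qquad∎$$

Taking $t=\lceil\log n\rceil$ answers the question of the introduction.

**Corollary 2.** *Suppose that an algorithm with $s\ge\log n$ bits has ratio $\rho$ in the hinted model on all catalogues with $N=O(n^6)$ and $m=n^{O(\log n)}$. Then $s=\Omega(n/(\rho^2\log^2n))$.*

In particular, on these catalogues no algorithm with polylogarithmic memory improves on the ratio $\sqrt n$ of LGREEDY by more than a polylogarithmic factor.

# 5 Other on-line models

## 5.1 The plain model and random order

In the *random-order* version, the adversary chooses $C$, and its elements arrive in a uniformly random order. With unrestricted memory, Gupta, Kehne and Levin [12] obtain ratio $O(\log(mn))$ for this version. With bounded memory, random order gives no polynomial advantage on the catalogues below.

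**Theorem 3.** *Let $s\ge\log n$ and $t\ge1$. There is a catalogue with $N=O(n^5)$ and $m=n^{O(t)}$ on which every randomized algorithm with $s$ bits for the plain model has ratio $\Omega(n/(\lambda\log n))$ on ground sets of size $n$. This holds even in random order.*

**Proof.** We may assume that $n\ge\lambda\ln n$, since otherwise the bound is trivial. Take $T=n$, $n^5\le q<2n^5$, and the catalogue $(\mathcal P,\mathbb F_q)$. On the event $\mathcal E$ of Section 4.3, present $\Sigma$. Then $k^*\le k$.

Simulate a deterministic algorithm, always reporting that the element is uncovered. Let $G_i$ be the union of the sets written at step $i$ if there are fewer than $T$ of them, and let $G_i=\emptyset$ otherwise. As before, there is a hit with probability at most $2/n$. If $\mathcal E$ holds and there is no hit, the same induction shows that the real run takes at least $T$ sets. Thus (8) holds, and the ratio is at least $n/(2k)$.

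The event $\mathcal E$ depends only on the set of entries of $\Sigma$. By Proposition 2(i), conditionally on $\mathcal E$ and on that set, the order is uniform. So the same bound applies in random order. ∎

For $t=\lceil\log n\rceil$, Theorems 1 and 3 exhibit a threshold. With $s$ bits, the ratio $\alpha$ is attained whenever $k^*<s/(2\mu)$. Yet on instances with $k^*=O(s\log n)$, an algorithm with $s$ bits can be forced to take as many sets as there are elements, with probability $1-O(1/n)$.

## 5.2 Universal covers with memory

For the blind model we measure the ratio in terms of the universe. The next theorem, with Theorem 1, interpolates between the universal covers of [14] and the algorithm of [2].

**Theorem 4.** *Let $N$ be large, $s\ge\log N$, $t\ge1$ and $\lambda=42sN^{10/t}$. There is a catalogue with $N$ elements and $N^{O(t)}$ sets on which every randomized blind algorithm with $s$ bits has ratio $\Omega(\sqrt{N/\lambda}/\log N)$.*

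**Proof.** We use Section 4.2 with $N$ in place of $n$. Let $q$ be the largest power of two not exceeding $N$, and put $T=\lfloor\sqrt{q\lambda/14}\rfloor$. If $T<\lambda\ln N$, the bound is trivial. Otherwise $T\le q\le N$, so (7) holds, and $TL\le7T^2/\lambda\le q/2$.

The catalogue consists of $\mathcal P$ and one further set containing $N-q$ additional elements. Present $\Sigma$. A deterministic blind algorithm is itself a forecaster of capacity $L$, with $G_i$ the set written at step $i$. By Corollary 1, its expected number of hits is at most $T/4+1/N\le T/2$.

Every step $j$ that is not the second index of a hit adds a new set. So the expected cost is at least $T/2$, and the cost never exceeds $T$. The outcomes in which $\Sigma$ is not covered by $k$ sets have probability at most $2/N$. The other outcomes therefore contribute at least $T/2-2T/N\ge T/4$ to the expected cost. Hence the ratio is at least $T/(4k)=\Omega(\sqrt{N/\lambda}/\log N)$. ∎

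# 6 The problem of estimating the optimum

The budget saving problem of [5] lets an algorithm postpone its decisions. We show that, without hints, postponement does not replace memory, even if no cover has to be produced.

A *$\rho$-estimator* with $s$ bits knows the catalogue and reads the $n$ elements of $C$, with no side information. At the last step it outputs a number $\hat k$ such that $k^*\le\hat k\le\rho k^*$ with probability at least $2/3$.

**Theorem 5.** *For every catalogue and every $s\ge1$, there is a deterministic $\rho$-estimator with $s$ bits and $\rho=\max\{\alpha,2\mu n/s\}$. Conversely, let $s\ge\log n$ and $t\ge1$. There is a catalogue with $N=O(n^5)$ and $m=n^{O(t)}$ on which every randomized $\rho$-estimator with $s$ bits has $\rho=\Omega(n/(t\lambda\log n))$, even in random order.*

**Proof.** For the upper bound, maintain the list of MGREEDY. If it never fills, then $\mathrm B(\Lambda)$ covers $C$, and we output its size. Otherwise we output $n$ and use (1).

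For the lower bound, assume again that $n\ge\lambda\ln n$, and use the catalogue and parameters of Theorem 3. Put $h=\lfloor n/(4t)\rfloor$. A uniform sequence $u\in\mathbb F_q^n$ is covered by at most $h$ sets with probability at most
$$q^{2th}(hL/q)^n\le(n^2/\sqrt q)^n\le n^{-n/2}.$$
So, with probability at least $1-2/n$, its entries are distinct and have $k^*>n/(4t)$.

Suppose that $\rho k\le n/(4t)$, and consider the test "$\hat k\le n/(4t)$". It accepts $\Sigma$ with probability at least $\frac23(1-3/n)$. It accepts $u$ with probability at most $\frac13+2/n$. Both distributions are invariant under permutations, so these bounds need only the random-order guarantee.

The test is a distribution over programs of width at most $2^s$. This contradicts Proposition 2(iii). Hence $\rho>n/(4tk)$. ∎

# 7 Conclusions

We have determined, up to polylogarithmic factors, how the competitive ratio of on-line set-covering depends on memory, for a write-only output and catalogues of quasi-polynomial size. The ratio is $n/s$ without hints, $\sqrt{n/s}$ with greedy hints, and $\sqrt{N/s}$ for blind algorithms. All three lower bounds come from one fact: a random interleaving of $O(s\log n)$ low-degree polynomials cannot be told from a uniform sequence with $s$ bits.

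Two questions remain. First, for $m=n^c$ with $c$ fixed, our lower bounds lose a factor $n^{O(1/c)}$, and we have not determined the exact dependence on $c$. Second, the bound $\sqrt{N/s}$ is proved only for blind algorithms. When coverage is reported, our proof uses a larger universe, so that with high probability the reports carry no information. In a smaller universe an algorithm might use them to read data back from its own cover. We do not know the best ratio as a function of $N$ and $s$ in that case.
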